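# A Trace-Free Proof of Global Convergence for a Modified BFGS Method on Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Xiao and Ye proved that their modified BFGS method with weak Wolfe–Powell steps is globally convergent on uniformly convex functions with bounded Hessian. A short proof is given under the same assumptions. It uses the linear growth of $\|B_k\|$ and the determinant formula, and needs no trace recurrence, potential function or angle estimate.

**Key words** unconstrained optimization, modified BFGS method, Wolfe–Powell conditions, global convergence

## 1 Introduction

We are concerned with the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

where $f$ has a continuous gradient $g$. For iterates $x_k$, write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Vector norms are Euclidean and matrix norms are spectral. The BFGS method revises its Hessian approximation by

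$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+u_ku_k^T,\tag{1.2}$$

with $u_k=y_k/\sqrt{s_k^Ty_k}$. To bring function values into the update, Wei, Li and Qi [1] introduced

$$y_k^*=y_k+A_ks_k,\qquad A_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2}.\tag{1.3}$$

The modified formula of Xiao and Ye [2] is (1.2) with

$$u_k=\frac{y_k^*}{\sqrt{s_k^Ty_k}}.\tag{1.4}$$

Their steps obey the weak Wolfe–Powell conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\tag{1.5}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.6}$$

for fixed $0<\delta<1/2$ and $\delta<\sigma<1$. With all sequences indexed from $1$, their method reads as follows.

**Algorithm MBFGS**

**Step 0** Take any $x_1\in R^n$ and any symmetric positive definite $B_1$. Put $k=1$.

**Step 1** Terminate if $g_k=0$.

**Step 2** Choose $\alpha_k>0$ so that $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$ satisfies (1.5) and (1.6).

**Step 3** Form $B_{k+1}$ from (1.2)–(1.4), increase $k$ by one, and return to Step 1.

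The main theorem of [2] says that $\liminf\|g_k\|=0$ under Assumptions 2.1–2.3 below, which include uniform convexity. Equivalently, a stopping test $\|g_k\|\le\varepsilon$ with any $\varepsilon>0$ is eventually met.

The proof in [2] follows Powell's analysis of BFGS [3]. It bounds the product of the step sizes from below, and combines that bound with the estimate

$$\sum_{k=1}^N\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}=O(N),\tag{1.7}$$

obtained by taking traces in (1.2). Byrd and Nocedal [4] merged the trace and the determinant into the potential $\operatorname{Tr}B-\ln\det B$. This potential underlies the complexity bounds in [5–7]. The shortest version we know is that of Ding, Jin, Yang and Zhou [7]. All of these arguments keep account of the size of the term subtracted in (1.2). So does Xie's analysis of nonsmooth problems [8], which replaces the trace by a quadratic form.

We show that this accounting can be dropped. Discarding the subtracted term gives $\|B_k\|=O(k)$, and this already forces the averages of $\alpha_k\|g_k\|^2$ to tend to zero. The determinant keeps the averages of $\alpha_k$ away from zero, and the theorem follows.

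Linear growth and the determinant bound on the step sizes are both due to Powell [3]. He also proved that linear growth suffices for the convergence of trust region methods [9]. Our contribution is the observation that these two bounds complete the line search proof without (1.7) or a potential.

Section 2 contains the proof, and Section 3 compares it with the earlier ones.

## 2 Global convergence analysis

The hypotheses are those of [2], and they are in force in both lemmas and the theorem.

**Assumption 2.1** Some bounded convex set $D$ contains $K=\{x\mid f(x)\le f_1\}$.

**Assumption 2.2** The gradient $g$ is Lipschitz continuous on $D$ with constant $L$.

**Assumption 2.3** The Hessian $G$ of $f$ satisfies $\lambda_1\|z\|^2\le z^TG(x)z\le\lambda_2\|z\|^2$ for all $x,z\in R^n$, where $0<\lambda_1\le\lambda_2$.

A run that terminates has found the minimizer, so we consider an infinite run. Put

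$$M=\max\Big\{\|B_1\|,\ \frac{(L+\lambda_2)^2}{\lambda_1}\Big\},\qquad c=(1-\sigma)\frac{\lambda_1^2}{\lambda_2^2}.$$

**Lemma 2.1** *If $x_k$ and $x_{k+1}$ are distinct points of $K$ satisfying (1.6), then $u_k$ is well defined and*

$$\|u_k\|^2\le M,\qquad (s_k^Tu_k)^2\ge -c\,g_k^Ts_k.\tag{2.1}$$

**Proof** The mean value theorem and Taylor's formula at $x_{k+1}$ give points $\xi,\eta$ with

$$s_k^Ty_k=s_k^TG(\xi)s_k,\qquad s_k^Ty_k^*=2(f_k-f_{k+1}+g_{k+1}^Ts_k)=s_k^TG(\eta)s_k.$$

Both numbers lie in $[\lambda_1\|s_k\|^2,\lambda_2\|s_k\|^2]$, and they differ by $A_k\|s_k\|^2$. Hence $|A_k|\le\lambda_2$ and $\|y_k^*\|\le(L+\lambda_2)\|s_k\|$, which gives the first bound. The second follows from $(s_k^Tu_k)^2=(s_k^Ty_k^*/s_k^Ty_k)^2\,s_k^Ty_k$, since $s_k^Ty_k\ge-(1-\sigma)g_k^Ts_k$ by (1.6). ∎

**Lemma 2.2** *Every $B_k$ generated by Algorithm MBFGS is positive definite, and*

$$\|B_k\|\le Mk,\qquad \alpha_k\ge c\,\frac{\det B_k}{\det B_{k+1}}.\tag{2.2}$$

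**Proof** Suppose that $B_1,\dots,B_k$ are positive definite. Then $g_i^Ts_i<0$ for $i\le k$, so $x_k$ and $x_{k+1}$ are distinct and, by (1.5), lie in $K$. Thus (2.1) holds.

We write the update in product form, as in [10]. With $\beta=\sqrt{s_k^TB_ks_k}$, $w=B_ks_k/\beta$ and $J=I+(u_k-w)s_k^T/\beta$, multiplying out gives

$$JB_kJ^T=B_k-ww^T+u_ku_k^T=B_{k+1}.$$

Here $\det J=1+s_k^T(u_k-w)/\beta=s_k^Tu_k/\beta$ and $\beta^2=-\alpha_kg_k^Ts_k$. By (2.1), $(\det J)^2\ge c/\alpha_k>0$. So $B_{k+1}$ is positive definite and the second inequality in (2.2) holds. Discarding $-ww^T$ now gives $\|B_{k+1}\|\le\|B_k\|+M$, and the first inequality follows by induction. ∎

**Theorem 2.1** (Xiao and Ye [2]) *Under Assumptions 2.1–2.3, every infinite run of Algorithm MBFGS satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** The values $f_k$ decrease and $K$ is bounded, so $f_k$ has a finite limit. By (1.5) and (2.2),

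$$f_k-f_{k+1}\ge\delta\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{\delta\alpha_k\|g_k\|^2}{Mk}.$$

Multiply by $k$ and average. Since a convergent sequence and its averages have the same limit,

$$\frac{\delta}{M}\cdot\frac1N\sum_{k=1}^N\alpha_k\|g_k\|^2\le\frac1N\sum_{k=1}^Nk(f_k-f_{k+1})=\frac{f_1+\dots+f_N}{N}-f_{N+1}\longrightarrow0.\tag{2.3}$$

On the other hand, the arithmetic–geometric mean inequality and (2.2) give

$$\frac1N\sum_{k=1}^N\alpha_k\ge c\Big(\frac{\det B_1}{\det B_{N+1}}\Big)^{1/N}\ge c\Big(\frac{\det B_1}{M^n(N+1)^n}\Big)^{1/N}\longrightarrow c>0.\tag{2.4}$$

Together, (2.3) and (2.4) force $\inf_k\|g_k\|=0$. No $g_k$ vanishes, so this is the assertion. ∎

**Remark 2.1** Convergence of the whole sequence follows in the usual way. If $x^*$ is the minimizer, Assumption 2.3 gives

$$\frac{\lambda_1}{2}\|x_k-x^*\|^2\le f_k-f(x^*)\le\frac{\|g_k\|^2}{2\lambda_1}.$$

The middle term decreases, so it tends to zero by Theorem 2.1. Hence $x_k\to x^*$ and $g_k\to0$.

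**Remark 2.2** The proof also gives the known result $\liminf\|g_k\|=0$ for ordinary BFGS with (1.5) and (1.6), when $f$ is convex, is bounded below and has an $L$-Lipschitz gradient on $R^n$ (see [3, 7]). Such a function satisfies $\|y_k\|^2\le Ls_k^Ty_k$ [11, Theorem 2.1.5]. Together with (1.6), this gives (2.1) for $u_k=y_k/\sqrt{s_k^Ty_k}$, with $M=\max\{\|B_1\|,L\}$ and $c=1-\sigma$. The values $f_k$ converge because $f$ is bounded below, and the rest is unchanged.

## 3 Comparison with earlier proofs

The MBFGS update is the ordinary BFGS update with $y_k$ replaced by $(s_k^Ty_k^*/s_k^Ty_k)\,y_k^*$. The potential argument of [4, 7] can therefore be adapted to prove Theorem 2.1, and we compare with it as well as with [2].

All three proofs need curvature estimates like Lemma 2.1, positive definiteness and the determinant formula. Table 1 lists what each needs beyond that.

**Table 1** Further ingredients of the three proofs

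| | Xiao and Ye [2] | Potential argument, as in [7] | Section 2 |
|---|---|---|---|
| Control of $B_k$ | Trace recurrence | Trace recurrence, a trace–log-determinant potential, and its nonnegativity | $\Vert B_{k+1}\Vert\le\Vert B_k\Vert+M$ |
| The ratio $b_k=\Vert B_ks_k\Vert^2/s_k^TB_ks_k$ | Summed in (1.7) | Linked to the determinant ratio and an angle–curvature ratio, then removed by $\ln b_k\le b_k-1$ | Not used |
| Final step | A tail sum and two mean inequalities | Telescoping and one mean inequality | The averages (2.3) and (2.4) |

Estimate (1.7) is not implicit in (2.2). For example, the matrices $B_k=kI$ satisfy (2.2) whenever $M\ge1$ and $\alpha_k\ge c$, yet their sum in (1.7) is $N(N+1)/2$. The proof of Theorem 2.1 thus uses less information about the matrices than the trace argument does. The only step added in exchange is the summation in (2.3), which is the standard proof of Kronecker's lemma.

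The potential argument also yields explicit convergence rates [5–7]. These are not part of the theorem of [2], and we do not claim them here.

## References

1. Wei Z, Li G, Qi L. New quasi-Newton methods for unconstrained optimization problems. Applied Mathematics and Computation, 2006, 175: 1156–1188.
2. Xiao Y, Ye H. A modified BFGS method with global convergence for unconstrained optimization problems. Guangxi Sciences, 2003, 10(4): 253–257, 261.
3. Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle R W, Lemke C E, eds. Nonlinear Programming, SIAM-AMS Proceedings 9. Providence: American Mathematical Society, 1976. 53–72.
4. Byrd R H, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis, 1989, 26(3): 727–739.
5. Rodomanov A. Global complexity analysis of BFGS. arXiv:2404.15051, 2024.
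6. Jin Q, Jiang R, Mokhtari A. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. Advances in Neural Information Processing Systems, 2024, 37: 16810–16851.
7. Ding L, Jin Q, Yang J, Zhou B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
8. Xie Y. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.
9. Powell M J D. On the global convergence of trust region algorithms for unconstrained minimization. Mathematical Programming, 1984, 29: 297–303.
10. Brodlie K W, Gourlay A R, Greenstadt J. Rank-one and rank-two corrections to positive definite matrices expressed in product form. IMA Journal of Applied Mathematics, 1973, 11(1): 73–82.
11. Nesterov Y. Lectures on Convex Optimization. 2nd ed. Cham: Springer, 2018.
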